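# THE DIMENSION DEPENDENCE OF FRAME BOUNDS IN MULTIDIMENSIONAL IRREGULAR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $E$ be the unit ball of $\ell^p$ in $\mathbf R^d$. If the translates of its polar by a uniformly discrete set cover $\mathbf R^d$, that set is a Fourier frame for the bandwidth $rE$ whenever $r<1/4$. We find the exact order of the largest $r$ for which all such frames, with Voronoi weights, are well conditioned. It is $d^{1/2-1/p}$ for $p<2$, a constant for $2\le p<3$, $(\log d)^{-2/3}$ for $p=3$, and $d^{1/p-1/3}$ for $p>3$. When $p<2$ or $p>3$, no other weights improve the power of $d$. For the cube, the worst lower Voronoi frame bound lies between $ce^{-Cr^3d}$ and $Ce^{-cr^3d}$ throughout any range $r\le r_0<1/4$. The proofs rest on a Bernstein inequality for $\ell^p$ norms of derivatives.

## 1. INTRODUCTION

We shall determine how the stability of irregular sampling depends on the dimension, for signals whose spectrum lies in an $\ell^p$ ball.

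The covering theorem of Beurling [4], in the form given by Benedetto and Wu [3], produces a Fourier frame for $PW_{rE}$ whenever $r<1/4$. Its counterpart in the supremum norm has the constant $1/\cos 2\pi r$ in every dimension [8]. Reconstruction algorithms, however, converge at a rate governed by the $L^2$ frame bounds, and the known estimates for these deteriorate with $d$. The bounds in [3, Theorem 13], like the earlier ones of Gröchenig [7], need $r$ of order $1/d$. Adcock, Gataric, and Hansen [1] reach the order $d^{-|1/2-1/p|}$ for the $\ell^p$ ball. Adcock, Gataric, and Romero [2] treat all $r<1/4$, with a lower bound which for the cube is less than $4^d/d!$.

We show exactly how much of this loss is real. For the cube, the correct order of $r$ is $d^{-1/3}$, and for fixed $r<1/4$ the worst lower bound with Voronoi weights is exponential in $d$. These weights give a bandwidth and a condition number that are both independent of $d$ if and only if $2\le p<3$. For $p<2$ and $p>3$, the obstruction persists under every choice of weights, including equal weights.

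The number $3$ comes from the zeros of the signal. A $\delta$-neighborhood of a simple zero carries energy of order $\delta^3$, and there are $d$ coordinate directions in which to look for a zero. Our constants are not optimized, and we claim no numerical gain in low dimensions.

Notation is fixed in Section 2. Section 3 states the main theorem and proves its positive part. The examples which establish sharpness are constructed in Section 4. Section 5 treats the cube for all bandwidths below $1/4$.

## 2. FRAMES

Throughout, $1/p+1/q=1$, $|\cdot|_p$ is the $\ell^p$ norm, and $E\subseteq\mathbf R^d$ is its closed unit ball. The polar $E^*$ is the unit ball of $|\cdot|_q$. We write $\|\cdot\|$ for $L^2$ norms and $m$ for Lebesgue measure, normalized to have mass one on $\mathbf T^d=(\mathbf R/2\pi\mathbf Z)^d$. The space $PW_K$ consists of the functions $\phi(\gamma)=\int_K g(x)e^{-2\pi ix\cdot\gamma}dx$ with $g\in L^2(K)$. Positive constants $c,C$ never depend on $d$ or $r$.

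**Definition 1** *A uniformly discrete set $\Lambda$ is a* covering set *if $\Lambda+E^*=\mathbf R^d$. Given weights $w_\lambda\ge0$, its* frame bounds *are the best constants $A,B$ for which*

$$A\|\phi\|^2\le\sum_{\lambda\in\Lambda}w_\lambda|\phi(\lambda)|^2\le B\|\phi\|^2,\qquad \phi\in PW_{rE}.$$

*The weights give a* frame *if $0<A\le B<\infty$, and then $B/A$ is its* condition number.

**Definition 2** *The* Voronoi map *$T$ sends each point to the nearest point of $\Lambda$ in the norm $|\cdot|_q$, with ties broken lexicographically. The* Voronoi weights *are $w_\lambda=m(T^{-1}\{\lambda\})$, and their frame bounds are the* Voronoi bounds.

For Voronoi weights the sum in Definition 1 equals $\|\phi\circ T\|^2$. Since $w_\lambda\le m(E^*)$, a lower Voronoi bound $A$ yields the unweighted lower bound $A/m(E^*)$, which is the form used in [3].

**Remark 3** In proofs we use the space $\mathcal P_K=PW_{K/2\pi}$, whose elements are superpositions of the functions $e^{ix\cdot\xi}$, $\xi\in K$, for symmetric $K$. A *$\rho$-net* is a uniformly discrete set $\Lambda$ with $\Lambda+\rho E^*=\mathbf R^d$.

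If $s\rho=2\pi r$, a dilation carries covering sets and $PW_{rE}$ to $\rho$-nets and $\mathcal P_{sE}$. It preserves Voronoi bounds and all condition numbers. A $\rho$-net is also a $\rho'$-net for $\rho'>\rho$, so in a counterexample it suffices to have $s\rho\le2\pi r$.

**Lemma 4** *Let a weighted net $\Lambda$ have bounds $A,B$ for $\mathcal P_{sE}$. There is a function $\chi$ such that*

$$A\|g\|^2\le\sum_\lambda w_\lambda|\chi(\lambda)g(\lambda)|^2\le B\|g\|^2 \tag{1}$$

*for every trigonometric polynomial $g$ on $\mathbf T^d$ with frequencies interior to $sE$. If $\Lambda$ is $2\pi\mathbf Z^d$-periodic and has Voronoi weights, then, with norms taken on $\mathbf T^d$,*

$$A\|g\|^2\le\|g\circ T\|^2\le B\|g\|^2, \tag{2}$$

*and in particular $A\le1\le B$.*

*Proof.* Take $\chi\in L^2(\mathbf R^d)$ of norm one, with spectrum in a sufficiently small ball about $0$. The terms of $\chi g$ then have disjoint spectra in $sE$, so $\|\chi g\|=\|g\|$. This gives (1), and (1) also holds for each translate $\chi(\cdot-y)$. Averaging over $y\in[0,2\pi]^d$ gives (2). Finally, take $g=1$. ∎

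## 3. THE CRITICAL BANDWIDTH THEOREM

The closest earlier result is [1, Theorem 1.2], which reads as follows in our setting.

**Theorem 5** *If $\alpha=2\pi r\,d^{|1/2-1/p|}<\ln2$, every covering set has Voronoi bounds $A\ge(2-e^\alpha)^2$ and $B\le e^{2\alpha}$.*

This estimate is independent of the dimension only for $p=2$. The correct scale is

$$\beta=\beta_p(d)=\begin{cases} d^{1/p-1/2}, & 1\le p<2,\\ 1, & 2\le p<3,\\ (1+\log d)^{2/3}, & p=3,\\ d^{1/3-1/p}, & 3<p\le\infty.\end{cases}$$

**Theorem 6** *Let $1\le p\le\infty$.*

*(a) There is a constant $C_p$ such that, for all $d$, all $r>0$, and every measurable map $T$ with $T\gamma-\gamma\in E^*$,*

$$\|\phi-\phi\circ T\|\le(e^{C_p\beta r}-1)\|\phi\|,\qquad\phi\in PW_{rE}.$$

*Thus the Voronoi bounds of every covering set satisfy $B\le e^{2C_p\beta r}$ and, if $C_p\beta r<\ln2$, also $A\ge(2-e^{C_p\beta r})^2$.*

*(b) For each $M$ there is $C(M)$ such that, whenever $C(M)/\beta\le r\le1/4$, some covering set has Voronoi bounds with $B\ge MA$.*

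*(c) Let $0<r\le1/4$, and let $p<2$ or $p>3$. There is a covering set such that, for all weights which give a frame,*

$$\frac BA\ge\begin{cases}c(\beta r)^2,&p<2,\\ c\,d^{-3}\exp\big(c(\beta r)^{3/4}\big),&p>3.\end{cases}$$

Parts (a) and (b) have the following immediate consequence.

**Corollary 7** *There is an $r>0$ for which the Voronoi condition numbers are bounded, over all dimensions and all covering sets, if and only if $2\le p<3$.*

We prove (a) now, and (b) and (c) in Section 4. The first step is an inequality of Rolle type. Its idea is related to the theorem of Bourdaud and Meyer [6] that $f\mapsto|f|$ is bounded on $H^s$ for $0<s<3/2$, where one uses that $f'$ has mean zero between consecutive zeros of $f$. We need a version for vector-valued functions, which may have no zeros.

For $F$ with values in a Banach space, $|F|$ denotes the pointwise norm and $\|F\|$ the $L^2$ norm of $|F|$.

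**Lemma 8** *Let $F$ be a smooth function from $\mathbf R^d$ to a Banach space, and write $F'=\partial_jF$. Suppose $F'=\sum_iG_i$ in $L^2$, where the $G_i$ are smooth, $\|G_i\|\le a_i$, and $\|G_i'\|\le\sigma_ia_i$ with $\sigma_i>0$. Then, for $t>0$,*

$$\Big(\int_{\{t|F'|>|F|\}}|F'|^2\Big)^{1/2}\le16\sum_i\min(1,\sqrt{t\sigma_i})\,a_i .$$

*Proof.* Let $\Omega=\{t|F'|>|F|\}$. For $x\in\Omega$, let $x^+$ be the first of the points $x+4tke_j$, $k\ge1$, which lies in $\Omega$. Put $I(x)=[x,x^+]$, and let $\mathcal MG(x)$ be the mean of $G$ over $I(x)$. If there is no such point, let $I(x)$ be the ray from $x$ in the direction $e_j$, and put $\mathcal MG(x)=0$.

When $x^+$ exists,

$$|\mathcal MF'(x)|\le\frac{|F(x)|+|F(x^+)|}{4t}\le\frac{|F'(x)|+|F'(x^+)|}4 .$$

The map $x\mapsto x^+$ is injective and piecewise a translation. Hence $\|\mathcal MF'\|_{L^2(\Omega)}\le\frac12\|F'\|_{L^2(\Omega)}$, and so

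$$\|F'\|_{L^2(\Omega)}\le2N(F'),\qquad N(G)=\|G-\mathcal MG\|_{L^2(\Omega)}. \tag{3}$$

The segments $I(x)$ belonging to one coset of $4t\mathbf Ze_j$ do not overlap. Therefore

$$\int_\Omega\Big(\int_{I(x)}u\Big)dx\le4t\int_{\mathbf R^d}u\qquad(u\ge0). \tag{4}$$

Each segment has length at least $4t$, so (4) gives $N(G)\le2\|G\|$. Also, for every $\sigma>0$,

$$|G(x)-\mathcal MG(x)|^2\le8\int_{I(x)}\big(\sigma|G|^2+\sigma^{-1}|G'|^2\big).$$

If $I(x)$ has length at most $1/\sigma$, this follows from the Cauchy–Schwarz inequality. Otherwise each point of $I(x)$ lies in a subsegment of length $1/\sigma$, on which $\sup|G|^2\le2\int(\sigma|G|^2+\sigma^{-1}|G'|^2)$.

Applying (4) again, we get $N(G_i)^2\le64t\sigma_ia_i^2$. Since $N$ is a continuous seminorm on $L^2$, the lemma follows from (3). ∎

Let $D^kf=(\partial_{j_1}\cdots\partial_{j_k}f)$ be the array of all $d^k$ derivatives of order $k$, and let $|D^kf|_p$ be its pointwise $\ell^p$ norm.

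**Theorem 9** *For $f\in\mathcal P_E$ and $k\ge0$,*

$$\big\|\,|D^kf|_p\big\|\le(C_p\beta)^k\|f\|.$$

*Proof.* For $p\le2$, Hölder's inequality gives $|D^kf|_p\le\beta^k|D^kf|_2$, and Plancherel's theorem finishes the proof.

Let $p>2$, and let $b_k$ be the supremum of the left side over $\|f\|=1$. Then $b_0=1$ and $0<b_k<\infty$. We show that $b_{k+1}\le C_p\beta b_k$. Fix $f$ of norm one. Regard $F=D^kf/b_k$ as $\ell^p$-valued, and put $g_j=|\partial_jF|$. We have $\|F\|\le1$ and $\|g_j\|\le1$, and we must prove that

$$R=\int|(g_1,\dots,g_d)|_p^2\le C_p\beta^2 .$$

For $\sigma=1,\frac12,\frac14,\dots$, let $f_{j,\sigma}$ be the part of $f$ with frequencies $\sigma/2<|\xi_j|\le\sigma$, and let $a_{j,\sigma}=\|f_{j,\sigma}\|\le1$. If $p<\infty$, the spectral condition gives

$$\sum_{j,\sigma}\sigma^pa_{j,\sigma}^2\le2^p. \tag{5}$$

By the definition of $b_k$, the function $G_\sigma=D^k\partial_jf_{j,\sigma}/b_k$ satisfies $\|G_\sigma\|\le\sigma a_{j,\sigma}$ and $\|\partial_jG_\sigma\|\le\sigma^2a_{j,\sigma}$. Lemma 8 therefore yields

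$$J(u):=\sum_j\int_{\{g_j>u|F|\}}g_j^2\le C\sum_j\Big(\sum_\sigma\min(1,\sqrt{\sigma/u})\,\sigma a_{j,\sigma}\Big)^2. \tag{6}$$

Trivially, $J(u)\le d$ as well.

At each point, the entries $g_j>\beta|F|$ contribute to $|(g_j)|_p^2$ at most the sum of their squares. Let $z$ be the $\ell^p$ norm of the remaining entries. For $p<\infty$ and $F\ne0$ we use

$$z^2\le(\beta|F|)^2+(\beta|F|)^{2-p}z^p,\qquad g_j^p|F|^{2-p}=(p-2)g_j^2\int_0^{g_j/|F|}u^{p-3}du .$$

Where $F=0$ we have $z=0$. It follows that

$$R\le J(\beta)+\beta^2+(p-2)\beta^{2-p}\int_0^\beta u^{p-3}J(u)\,du. \tag{7}$$

For $p=\infty$ we have $z\le\beta|F|$, and (7) holds without its last term.

*The case $2<p<3$.* Put $\kappa(t)=\min(t^{(p-2)/2},t^{(p-3)/2})$. Then $\sum_\sigma\kappa(u/\sigma)\le C_p$ for all $u$. By (6) and Cauchy–Schwarz,

$$u^{p-2}J(u)\le C\sum_j\Big(\sum_\sigma\kappa(u/\sigma)\sigma^{p/2}a_{j,\sigma}\Big)^2\le C_p\sum_{j,\sigma}\kappa(u/\sigma)\sigma^pa_{j,\sigma}^2 .$$

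Since $\kappa\le1$ and $\int_0^\infty\kappa(t)\,dt/t<\infty$, (5) and (7) give $R\le C_p$.

*The case $p\ge3$.* By (6),

$$J(u)\le CQ/u,\qquad Q=\sum_j\Big(\sum_\sigma\sigma^{3/2}a_{j,\sigma}\Big)^2 .$$

If $p=\infty$, then $Q\le Cd$. If $p<\infty$, use $a_{j,\sigma}\le1$ for $\sigma\le d^{-1/p}$, and use Cauchy–Schwarz and (5) for the other terms. This gives

$$Q\le Cd^{1-3/p}+C_p\sum_{\sigma>d^{-1/p}}\sigma^{3-p}.$$

Thus $Q\le C_p\beta^3$ for $3<p\le\infty$, and (7) gives $R\le C_p\beta^2$.

For $p=3$ we have $Q\le C(1+\log d)=C\beta^{3/2}$. Using $J\le d$ on $(0,1/d)$, we find

$$\int_0^\beta J(u)\,du\le1+CQ\log(d\beta)\le C\beta^3,$$

and again (7) gives $R\le C\beta^2$. ∎

*Proof of Theorem 6(a).* Let $f\in\mathcal P_E$ and $|Tx-x|_q\le\rho=2\pi r$. Taylor's formula and Hölder's inequality give

$$|f(Tx)-f(x)|\le\sum_{k\ge1}\frac{\rho^k}{k!}|D^kf(x)|_p .$$

Take $L^2$ norms, apply Theorem 9, and absorb $2\pi$ into $C_p$. ∎

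**Remark 10** Let $\Pi$ be the orthogonal projection onto $PW_{rE}$, and let $T$ be the Voronoi map of a covering set. The standard iteration (cf. [7])

$$\phi_0=0,\qquad\phi_{n+1}=\phi_n+\Pi\big((\phi-\phi_n)\circ T\big)$$

uses only the samples of $\phi$. By Theorem 6(a), $\|\phi-\phi_n\|\le(e^{C_p\beta r}-1)^n\|\phi\|$.

## 4. EXAMPLES OF ILL-CONDITIONED COVERING SETS

We shall now prove parts (b) and (c) of Theorem 6. Example 11 gives both for $p<2$. For $p>3$, Example 12 gives (b) and Example 13 gives (c). Example 14 gives (b) for $p=3$. For $2\le p<3$, part (b) is vacuous once $C(M)>1/4$.

Each net will be a finite subset of $\mathbf T^d$, extended periodically. We write $\langle t\rangle=\operatorname{dist}(t,\pi\mathbf Z)$.

**Example 11** *Let $p<2$ and $r\le1/4$. There is a covering set with $B\ge c(\beta r)^2A$ for all weights.*

Take $s=2$, $\rho=\pi r$, $\delta=\frac12\rho d^{-1/q}$, and $g(x)=d^{-1/2}\sum_je^{ix_j}$, so that $\|g\|=1$. For each $x$, one of $\sum|\cos x_j|$ and $\sum|\sin x_j|$ is at least $d/2$. Hence there are signs $\epsilon_j$ such that, with $h=\delta(\epsilon_1,\dots,\epsilon_d)$,

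$$|g(x+h)-g(x-h)|=2d^{-1/2}\sin\delta\,\Big|\sum_j\epsilon_je^{ix_j}\Big|\ge\sqrt d\,\sin\delta .$$

Since $|h|_q=\rho/2$, every point lies within $\rho/2$ of the set where $|g|\ge\delta\sqrt d/4=\rho\beta/8$. This set therefore contains a $\rho$-net. Now apply (1) to $g$ and to the constant $1$.

In the next two examples $p>3$, $r\le1/4$, and

$$g(x)=\prod_j\sqrt2\sin x_j,\qquad H=g^2,\qquad s=2d^{1/p},\qquad\rho=\pi rd^{-1/p}<1 .$$

Thus $\rho^3d=(\pi\beta r)^3$. Under the probability measure $\mathbf P=H\,dm$ the coordinates are independent, and

$$\mathbf P(\langle x_j\rangle\le t)=\frac4\pi\int_0^t\sin^2u\,du\ge t^3/4\qquad(0\le t\le1). \tag{8}$$

**Example 12** *There is a covering set with Voronoi bounds $A\le Ce^{-c(\beta r)^3}$ and $B\ge1$.*

Put $a=\rho/2$, $S=\{g=0\}$, and $W=\{x:\min_j\langle x_j\rangle\ge a\}$. Let $\Lambda_n$ be the union of finite $1/n$-dense subsets of $S$ and of $W$. For large $n$ it is a $\rho$-net. Let $T_n$ be its Voronoi map.

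If $T_nx\in S$, then $H(T_nx)=0$. If $T_nx\in W$ along a subsequence, any limit point $y$ of that subsequence is a point of $W$ nearest to $x$. Since $q<2$, it satisfies $\langle y_j\rangle=\max(\langle x_j\rangle,a)$ and $|y-x|_2\le\rho$. Consequently, for every $\tau>0$,

$$\limsup_nH(T_nx)\le e^\tau\prod_j2\sin^2\big(\max(\langle x_j\rangle,a)\big)\,e^{-\tau(a-\langle x_j\rangle)_+^2/\rho^2}.$$

The function $H$ is bounded, so Fatou's lemma and (8) give

$$\limsup_n\|g\circ T_n\|^2\le e^\tau\big(1-a^3/4+2a^2\rho\,\tau^{-1/2}\big)^d .$$

For $\tau=2^{10}$ the right side is at most $e^\tau e^{-\rho^3d/64}$. The claim follows from (2), with $n$ large.

**Example 13** *Put $K=c\,d^{-3}\exp(c(\beta r)^{3/4})$, with $c$ small. There is a covering set with $B\ge KA$ for all weights, and with $B\ge K$ for Voronoi weights.*

We may assume $\rho^3d\ge2^{20}$, since otherwise $K\le1$. Put $\delta=(\rho/d)^{1/4}\le1/32$ and $k=\lfloor\delta^3d/8\rfloor$. Note that $\delta^3d=(\rho^3d)^{1/4}\ge32$.

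By (8) and Chebyshev's inequality, with probability at least $1/2$ there are $k$ coordinates with $\langle x_j\rangle\le\delta$. Moving one of them away from $\pi\mathbf Z$ by $\delta$ at least doubles $H$, and $k\delta\le\rho/8$. Hence

$$H^*(x)=\max_{|h|_1\le\rho/2}H(x+h)\quad\text{satisfies}\quad\int H^*dm\ge2^{k-1}.$$

As $H^*\le2^d$, we also have $\int H^*dm\le1+\int_1^{2^d}m\{H^*\ge t\}\,dt$. So there is a $t$ for which $\Omega=\{H^*\ge t\}$ satisfies $t\,m(\Omega)\ge2^{k-2}/d$.

We now cover by random translates, in the manner of Rogers [9]. Take a grid $\Gamma\subseteq\mathbf T^d$ which is $\rho/2$-dense in $|\cdot|_1$, with

$$\log\#\Gamma\le Cd\log(d/\rho)\le Cd^2.$$

The probability that $N$ independent uniform translates of $\Omega$ fail to cover $\Gamma$ is at most $\#\Gamma\,e^{-Nm(\Omega)}$. Thus $\Gamma$ is covered by translates $\Omega+\theta_1,\dots,\Omega+\theta_N$ with $N\le Cd^2/m(\Omega)$.

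Within $\ell^1$ distance $\rho/2$ of each point of $\Gamma$, choose a point $\lambda$ with $\sum_nH(\lambda-\theta_n)\ge t$. These points form a $\rho$-net, because $|\cdot|_q\le|\cdot|_1$. Applying (1) to the constant $1$ and to the functions $g(\cdot-\theta_n)$ gives $tA\le NB$. For Voronoi weights, (2) gives $t\le NB$. Finally, $t/N\ge c\,2^kd^{-3}\ge K$.

**Example 14** *Let $p=3$. For each $M$ there is $C(M)$ such that, if $C(M)/\beta\le r\le1/4$, some covering set has Voronoi bounds $A\le1$ and $B\ge M$.*

We fix a large number $a=a(M)$ and then take $d$ large in terms of $a$. This is permitted, since the hypothesis forces $\beta\ge4C(M)$. The other constants below are absolute.

*The test function.* Let $n=\lceil d^{1/6}\rceil$, $L=\log n$, and

$$P(t)=\sum_{k=1}^n\Big(\frac1k-\frac1n\Big)\cos2kt,\qquad u(t)=b_n\sin t\,\big(1+L^{-1/2}P(t)\big),$$

where $b_n>0$ is chosen so that $\|u\|=1$. Since $\|P\|\le1$, we have $b_n\to\sqrt2$.

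The polynomial $P$ is a Fejér mean of $-\log|2\sin t|$, so $-1\le P\le1+L$. Moreover, $P\ge(L-1)/2$ for $\langle t\rangle\le1/(2n)$, and summation by parts gives $|P'|\le2/|\sin t|$. Hence $|u|$, which depends only on $\langle t\rangle$, satisfies

$$u^2\le CL\langle t\rangle^2\ \text{ everywhere},\qquad u^2\ge cL\langle t\rangle^2\ \text{ for }\langle t\rangle\le1/(2n), \tag{9}$$

$$|u'/u|\le C/\langle t\rangle\ \text{ for }t\notin\pi\mathbf Z,\qquad u'/u\ge c/t\ \text{ for }0<t\le1. \tag{10}$$

The identity

$$2\sin t\,P(t)=-\Big(1-\frac1n\Big)\sin t+\sum_{k=1}^{n-1}\frac{\sin(2k+1)t}{k(k+1)}$$

shows that $u$ has degree less than $2n$ and that $\sum_\nu|\nu|^3|\hat u(\nu)|^2\le C_1$. Put

$$g(x)=\prod_ju(x_j),\qquad\mathbf P=g^2dm,\qquad D=(dL^2)^{1/3},\qquad\rho=a/D .$$

*Its behavior at a typical point.* Let $t_j=\langle x_j\rangle$ and $t_0=L^{1/6}/D$. By (9), $\mathbf P(\min_jt_j<t_0)\le CL^{-1/2}$. Also by (9), the sum $\sum_jt_j^{-3}\mathbf 1_{\{t_j\ge t_0\}}$ has mean comparable to $dL^2=D^3$ and variance at most $CdL\,t_0^{-3}=o(D^6)$. The indices with $t_j>1/2$ contribute at most $8d=o(D^3)$ to it. Thus, on a set $\Omega$ with $\mathbf P(\Omega)\ge1/2$,

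$$\min_jt_j\ge2\rho,\qquad cD^3\le\sum_{t_j\le1/2}t_j^{-3}\le\sum_jt_j^{-3}\le CD^3 .$$

Let $x\in\Omega$. By (10) and Hölder's inequality,

$$\big|\log|g(x+h)/g(x)|\big|\le C_2a\qquad\text{whenever }|h|_{3/2}\le\rho. \tag{11}$$

On the other hand, move the coordinates with $t_j\le1/2$ away from $\pi\mathbf Z$ by amounts proportional to $t_j^{-2}$. By (10), this gives an $h$ with

$$|h|_{3/2}=\rho/4,\qquad\log|g(x+h)/g(x)|\ge2c_2a. \tag{12}$$

Necessarily $2c_2\le C_2$.

*The net.* Consider the progressions $Y=y+3C_2a\mathbf Z$. By averaging over $y$, we can choose one for which

$$\Omega'=\{x\in\Omega:\ Y\text{ meets }\log|g(x)|+[c_2a,2c_2a]\}$$

has $\mathbf P(\Omega')\ge c_2/(6C_2)$. Let $S$ be the closed set $\{g=0\}\cup\{\log|g|\in Y\}$, and let $W=\{x:\operatorname{dist}(x,S)\ge3\rho/4\}$. The union of finite $\rho/12$-dense subsets of $S$ and of $W$ is a $\rho$-net. Let $T$ be its Voronoi map.

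Let $x\in\Omega'$. By (12) and continuity, $\operatorname{dist}(x,S)\le\rho/4$. So some node in $S$ lies within $\rho/3$ of $x$, whereas $\operatorname{dist}(x,W)\ge\rho/2$. Hence $Tx\in S$. The zeros of $g$, and the levels of $Y$ below $\log|g(x)|+c_2a$, are excluded by (11). Therefore $|g(Tx)|\ge e^{c_2a}|g(x)|$ on $\Omega'$, and

$$\|g\circ T\|\ge c\,e^{c_2a}. \tag{13}$$

*Truncation of the spectrum.* Write $g=g_0+g_1$, where $g_0$ contains the frequencies $\nu$ with $|\nu|_3^3\le3C_1d$. Apply Markov's inequality to $\exp(|\nu|_3^3/8n^3)$ under the product distribution $|\hat g(\nu)|^2$, using $e^z\le1+2z$ on $[0,1]$. This gives

$$\|g_1\|^2\le e^{-C_1d/8n^3}\le e^{-c\sqrt d}.$$

The frequencies of $g_1$ are interior to $2nd^{1/3}E$, and $\beta d^{1/3}\rho\le Ca$. By Theorem 6(a) and (2), $\|g_1\circ T\|\le e^{Can}\|g_1\|$, which tends to $0$ as $d\to\infty$. Thus (13) holds for $g_0$, with a smaller $c$.

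Finally, apply (2) to $g_0$ with $s=(4C_1d)^{1/3}$. We get $A\le1$ and $B\ge ce^{2c_2a}\ge M$. Since $s\rho\le Ca/\beta$, Remark 3 completes the example, and with it the proof of Theorem 6.

## 5. FRAME BOUNDS FOR THE CUBE

In this section $E=[-1,1]^d$. Let $A_*(d,r)$ be the infimum of the lower Voronoi bounds of all covering sets, and let $B^*(d,r)$ be the supremum of the upper ones. We can estimate these quantities beyond the critical scale $r=d^{-1/3}$.

**Theorem 15** *Let $r_0<1/4$. There are constants $c,C>0$, depending only on $r_0$, such that for all $d\ge1$ and $0<r\le r_0$,*

$$c\,e^{-Cr^3d}\le A_*(d,r)\le C\,e^{-cr^3d},$$

$$c\,d^{-3}e^{c(r^3d)^{1/4}}\le B^*(d,r)\le e^{C(r^3d)^{1/4}}.$$

We need two lemmas. An *array* is a finite or countable family $F=(f_i)$ in $\mathcal P_E$ with $\sum\|f_i\|<\infty$, normed pointwise by $|F|=\sup_i|f_i|$.

**Lemma 16** *For every array $F$, every $j$, $0<\delta\le1/2$, and $t\in\mathbf R$,*

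$$\int\sup_{l\ge0}\delta^{2l}|\partial_j^lF|^2\le(1+C\delta^3)\|F\|^2, \tag{14}$$

$$\int_{\{|F-F(\cdot-te_j)|\ge|F|/2\}}|F|^2\le C|t|^3\|F\|^2. \tag{15}$$

*Proof.* The interpolation formula behind Bernstein's inequality [5, Chapter 11] has the form $\partial_jf=\sum_kc_kf(\cdot+t_ke_j)$, where $\sum|c_k|=1$ and $c_k,t_k$ do not depend on $f\in\mathcal P_E$. Hence $\|\partial_j^lF\|\le\|F\|$ for all $l$. Lemma 8, with a single summand, gives

$$\int_{\{\tau|\partial_jF|>|F|\}}\tau^2|\partial_jF|^2\le C\tau^3\|F\|^2\qquad(\tau>0). \tag{16}$$

For (14), use (16) for $l=1$. The terms $l\ge2$ contribute at most $2\delta^4\|F\|^2$.

For (15), we may assume $0<|t|\le1$. The remainder $G=F(\cdot-te_j)-F+t\,\partial_jF$ has $\|G\|\le t^2\|F\|$. On the set of integration, either $|F|\le4|G|$ or $|F|<4|t||\partial_jF|$. Now use (16) with $\tau=4|t|$. ∎

Fix a Schwartz function $\psi$ on $\mathbf R$ such that $\int\psi(x)e^{-ix\xi}dx$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson summation gives

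$$g(x)=\delta\sum_kg(\delta k)\psi(x-\delta k),\qquad g\in\mathcal P_{[-1,1]},\quad0<\delta\le1. \tag{17}$$

**Lemma 17** *Let $g\in\mathcal P_{[-1,1]}$, $0<\delta\le1$, and $|g(\delta k)|\le1+\delta^2|k|$ for all $k\in\mathbf Z$. Then*

$$|g(x+iy)|\le e^{\epsilon|x|+\sigma|y|},\qquad\text{where }\epsilon=C\delta,\quad\sigma=(1+\sqrt\epsilon)^2 .$$

*Proof.* By (17), $|g''(x)|\le C(1+\delta|x|)$. Linear interpolation between consecutive grid points gives

$$|g(x)|\le1+\delta|x|+C\delta\min(\delta,|x|)(1+\delta|x|)\le1+\epsilon|x| .$$

Fix $x_0$, and multiply $g(x)$ by $\sin(\sqrt\epsilon(x-x_0))/(\sqrt\epsilon(x-x_0))$. The product has exponential type at most $1+\sqrt\epsilon$ and is bounded on $\mathbf R$ by $1+\epsilon|x_0|+\sqrt\epsilon$. Bernstein's inequality gives $|g'(x_0)|\le\sigma(1+\epsilon|x_0|)$.

By iteration, $|g^{(l)}(x)|\le\sigma^l(1+\epsilon|x|)$ for all $l$. Sum the Taylor series at $x$. ∎

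*Proof of Theorem 15.* The upper estimate for $A_*$ is Example 12, and the lower estimate for $B^*$ is Example 13. For the other two, let $0\ne f\in\mathcal P_E$ and $|Tx-x|_1\le\rho$, where $\rho=2\pi r\le\rho_0=2\pi r_0<\pi/2$.

*Step 1: the upper bound.* Apply (14) in each variable in turn, first with finitely many derivatives and then by monotone convergence. The function $V=\sup_\alpha\delta^{|\alpha|}|\partial^\alpha f|$ satisfies $\|V\|^2\le e^{C\delta^3d}\|f\|^2$. Taylor's formula gives $|f\circ T|\le e^{\rho/\delta}V$. The choice $\delta=\frac13(\rho/d)^{1/4}$ proves the estimate for $B^*$.

*Step 2: maxima on grids.* Let $0<\delta\le1$. Let $v:\mathbf Z\to(0,1]$ satisfy

$$v(0)=1,\qquad v(k+l)\ge v(k)v(l),\qquad\sum_kv(k)^2<\infty,$$

and put $v(n)=\prod_jv(n_j)$ for $n\in\mathbf Z^d$. Define

$$U(x)=\max_nv(n)|f(x+\delta n)|,\qquad W=\{x:U(x)=|f(x)|\}.$$

Then $|f|\le U$ and $U\in L^2$. Choose a maximizing index $n(x)$ measurably, and let $y(x)=x+\delta n(x)$. The inequality imposed on $v$ implies that $y(x)\in W$. Put

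$$Z(y)=\sum_nv(n)^2\,\mathbf 1_{\{n(y-\delta n)=n\}} .$$

Let $\mathbf P$ and $\mathbf E$ refer to the probability density $U^2/\|U\|^2$. We change variables on each set $\{n(x)=n\}$ and then use Jensen's inequality:

$$\int_W|f|^2\ge\int\frac{U(x)^2}{Z(y(x))}\,dx\ge\|f\|^2\exp\big(-\mathbf E\log Z(y(x))\big). \tag{18}$$

It remains to choose $v$ and $\delta$ so that $|f\circ T|\ge c|f|$ on $W$ and $\mathbf E\log Z(y(x))\le C\rho^3d$.

*Step 3: small $\rho$.* Take $v(k)=1/(8|k|^3)$ for $k\ne0$. This is admissible because $|k+l|\le2|k||l|$ for nonzero integers. Since $\psi$ has a smooth, compactly supported transform, there is $C_3$ with

$$\sum_k|\psi^{(l)}(k)|/v(k)\le C_3^l\qquad(l\ge1).$$

Suppose $\rho\le1/(2C_3)$, and take $\delta=2C_3\rho$.

Let $y\in W$, so that $|f(y+\delta n)|\le|f(y)|/v(n)$. Apply (17), with step $1$, to $z\mapsto f(y+\delta z)$ in those variables for which $\alpha_j\ge1$. We obtain $|\partial^\alpha f(y)|\le(C_3/\delta)^{|\alpha|}|f(y)|$. Hence

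$$|f(Ty)|\ge(2-e^{1/2})|f(y)|\ge|f(y)|/3 .$$

To estimate $Z$, let $S_{j,k}=\{y:|f(y-\delta ke_j)|\le|f(y)|/2\}$. If $n(y-\delta n)=n$ and $n_j=k\ne0$, comparison with the index $n-ke_j$ shows that $y\in S_{j,k}$. Therefore

$$Z\le\prod_j\Big(1+\sum_{k\ne0}v(k)^2\mathbf 1_{S_{j,k}}\Big). \tag{19}$$

Fix $j$, and consider the array $F=(v(n')f(\cdot+\delta n'))$ indexed by those $n'$ with $n'_j=0$. It satisfies $|F|\le U$. Suppose $n(x)=n'+le_j$, and put $z=x+\delta le_j$. Then

$$|F(z)|=v(n')|f(y(x))|,\qquad U(x)=v(l)|F(z)| .$$

If also $y(x)\in S_{j,k}$, the entry $n'$ shows that $|F(z)-F(z-\delta ke_j)|\ge|F(z)|/2$. Summing (15) over $l$ with the weights $v(l)^2$, we get

$$\mathbf P\big(y(x)\in S_{j,k}\big)\le C\delta^3|k|^3 .$$

By (19), $\mathbf E\log Z(y(x))\le Cd\,\delta^3\sum_{k\ne0}v(k)^2|k|^3\le C\rho^3d$, as required.

*Step 4: $1/(2C_3)<\rho\le\rho_0$.* Take $v(k)=(1+\delta^2|k|)^{-1}$. Let $y\in W$ and $f(y)\ne0$. Lemma 17, applied in each variable in turn, gives

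$$|f(y+z)|\le|f(y)|\exp\big(\epsilon|\operatorname{Re}z|_1+\sigma|\operatorname{Im}z|_1\big),\qquad z\in\mathbf C^d .$$

Thus, for real $h$ with $|h|_1=1$, the entire function $\varphi(\zeta)=f(y+\zeta h)/f(y)$ satisfies

$$\varphi(0)=1,\qquad|\varphi(\zeta)|\le e^{\epsilon|\operatorname{Re}\zeta|+\sigma|\operatorname{Im}\zeta|}. \tag{20}$$

These conditions do not involve $d$, and they define a normal family. As $\delta\to0$, any limit of such functions has exponential type at most $1$ and satisfies $\sup_{\mathbf R}|\varphi|=\varphi(0)=1$. By [8, Lemma 1], a function with these properties obeys $|\varphi(t)|\ge\cos t$ for $|t|<\pi/2$.

We can therefore fix $\delta=\delta(\rho_0)$ so that (20) implies $|\varphi|\ge\frac12\cos\rho_0$ on $[-\rho_0,\rho_0]$. Then $|f\circ T|\ge\frac12\cos\rho_0\,|f|$ on $W$. Finally,

$$\log Z\le d\log\sum_kv(k)^2\le C\rho^3d,$$

because $\rho$ is bounded below. By (18), the proof is complete. ∎

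**Remark 18** Three questions remain open here. For $2\le p<3$, we do not know whether the Voronoi bounds are uniform in $d$ for every $r<1/4$. For $p=3$, we have not excluded that other weights give uniform bounds. For the cube and fixed $r<1/4$, the worst condition number attainable with optimal weights lies between $e^{cd^{1/4}}$ and $e^{Cd}$ for large $d$, and we have not determined its order.
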